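# Sharp Rates and a Staircase of Efficiency Bounds for Knowledge-Embedded Latent Projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The knowledge-embedded latent projection (KELP) model of Tang, Yuan, Xia and Cai (2026) describes a binary matrix with few rows and many columns, whose column embeddings depend on external semantic embeddings. We determine how much semantic knowledge is needed to learn the row embeddings. Suppose the $p$ column embeddings, of dimension $r$, lie within $\delta$ of a $\beta$-Hölder function of $d$-dimensional semantic embeddings. For a generic cohort of fixed size $n$, the minimax error is of order
$$p^{-1/2}+(p^{-\beta/d}+\delta)^m .$$
The integer $m$ equals $2^n-2n+3$ in rank one and is of order $2^{n/r}$ in general. Thus about $r\log_2(d/\beta)$ rows are necessary and sufficient to remove the curse of dimensionality. In the parametric regime we also find the exact asymptotic minimax variance. It is a step function of the smoothness, with breakpoints at $\beta=d/4,d/6,d/8,\dots$, whose first step is the classical semiparametric efficiency bound. An explicit estimator attains these bounds, with no assumption on how the semantic embeddings are arranged.

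## 1 Introduction

Latent space models summarize a binary matrix by one vector per row and one per column. When rows are few, each column carries a bounded amount of information, so adding columns also adds poorly determined parameters. Tang et al. (2026) address this by tying the column embeddings to pre-trained semantic embeddings through a reproducing kernel Hilbert space (RKHS). Their error bound is the sum of an estimation error and an approximation error. The second term is small only when the external knowledge is both smooth and accurate.

**The EHR Example.** Their electronic health record (EHR) study has $n=212$ patients, latent dimension $r=8$, and semantic embeddings of dimension $d=128$. In that dimension a Sobolev space is an RKHS only if it has more than 64 derivatives. The premise that similar codes behave similarly gives something closer to Lipschitz continuity. Under that assumption, nonparametric regression learns the column embeddings only at the rate $p^{-1/130}$. Phenotyping, however, uses the *patient* embeddings. Do they inherit this rate?

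We show that they do not, and we identify what happens instead. The available knowledge is summarized by its *resolution*
$$\Delta=p^{-\beta/d}+\delta ,$$
where $\beta$ is the smoothness of the mapping and $\delta$ is its mismatch. We prove three things.

First, the minimax error for the row embeddings is of order $p^{-1/2}+\Delta^m$, where $m$ is an algebraic invariant of the cohort. The upper bound holds for every arrangement of the semantic embeddings, and it is tight for separated ones.

Second, $m$ grows exponentially with the cohort size. For a Lipschitz mapping with $d=128$, $r=1$ and no mismatch, seven generic patients allow the rate $p^{-1/2}$ and six do not.

Third, the optimal variance changes in steps. If $\Delta=p^{-\gamma}$ with $1/(2k+2)<\gamma<1/(2k)$, it equals $I_k^{-1}$. Here $I_k$ is the information left after polynomials of degree $k$ in a sufficient statistic are projected out of the score. The classical bound is $I_1^{-1}$. There is therefore a wide range in which root-$p$ inference is possible but classical efficiency is not.

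Section 2 sets up the model and computes $m$. Section 3 constructs the estimator, Section 4 states the main theorems, and Section 5 discusses their limits. All proofs are in the Supplementary Material.

**Notation.** We write $\sigma(x)=e^x/(1+e^x)$, applied coordinatewise, and $\bar v=(1,v^\top)^\top$. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|X\|_{L^2}=(E\|X\|^2)^{1/2}$. The Hölder norm $\|\cdot\|_{C^\beta}$ uses derivatives of order less than $\beta$, so $\beta=1$ means Lipschitz. Limits are taken as $p\to\infty$. Constants $c,C$ may depend on $n,r,d,\beta,k$ and the fixed quantities in the conditions. They never depend on $p$, $\delta$ or the tuning parameter $T$ of Section 3.

## 2 The KELP Model with Rough Semantic Mappings

Fix $n>r\ge1$ and deterministic semantic embeddings $e_1,\dots,e_p\in[0,1]^d$, which we call the design. The entries of the data matrix are independent, with
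$$P(y_{ij}=1)=\sigma(a_i+u_i^\top v_j),\qquad v_j=\varphi(e_j)+\epsilon_j. \tag{1}$$
This is the KELP model with $a_i=\rho+\alpha_i$, including the mismatch term considered by Tang et al. (2026). For a constant $B$ and $\delta\in[0,1]$, let $\mathcal V$ consist of all $V=(v_j)$ of the form (1) with
$$\|\varphi\|_{C^\beta}\le B,\qquad \max_j\|\epsilon_j\|\le\delta,\qquad \frac1p\sum_j\bar v_j\bar v_j^\top\succeq B^{-1}I .$$

**Identifiability.** An affine change of the $v_j$ can be absorbed into $(a,U)$. What remains is the affine plane $a+\operatorname{col}(U)$. We use the first $r$ rows as anchors: their intercepts are zero and their embeddings form the identity matrix. The parameter of interest is
$$\theta=(a_i,u_i)_{i>r}\in\mathbb R^{(n-r)(r+1)} .$$
Let $P_{\theta,v}$ be the law of one column $y\in\{0,1\}^n$, and let $S=U^\top y$. Then
$$P_{\theta,v+t}(y)\propto P_{\theta,v}(y)\,e^{t^\top S}. \tag{2}$$

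**Confounding order.** By (2), a random perturbation of $v$ of size $\Delta$ multiplies the likelihood by a power series in $S$, whose part of degree $k$ has size $\Delta^k$. Shifting the intercepts by $b$ multiplies it by $e^{b^\top y}$. To see when the first can imitate the second, define
$$\mathcal P_k(U)=\{y\mapsto Q(U^\top y):\deg Q\le k\},$$
a space of functions on $\{0,1\}^n$. The *confounding order* is
$$m(U)=\inf\{k:\ b^\top y\in\mathcal P_k(U)\text{ for some }b\notin\operatorname{col}(U)\}.$$
For $k\ge1$, we have $k<m(U)$ exactly when $y_{r+1},\dots,y_n$ are linearly independent modulo $\mathcal P_k(U)$.

Call $U$, or $\theta$, *$k$-admissible* if $1\le k<m(U)$ and $\dim\mathcal P_k$ is constant near $U$. This is an open condition.

Let $\mathcal L$ be the space of affine functions of $y$. Call $U$ *generic* if, for every $k$, both $\dim\mathcal P_k(U)$ and $\dim(\mathcal P_k(U)+\mathcal L)$ take their largest values over all $n\times r$ matrices. These are ranks of polynomial matrices, and they stabilize by $k=2^n-1$. Hence all $U$ outside a proper algebraic set are generic. Generic matrices share one value $m(U)=m_{n,r}$ and are $k$-admissible for all $1\le k<m_{n,r}$.

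**Proposition 1 (Confounding order).**

*(a) If every nonzero vector in $\operatorname{col}(U)$ has at least $k$ nonzero entries, then $U$ is $k$-admissible.*

*(b) In rank one, $m_{n,1}=2^n-2n+3$.*

*(c) In rank $r$,*
$$2^{\lfloor n/r\rfloor}-2\lfloor n/r\rfloor+3\ \le\ m_{n,r}\ \le\ r\,2^{\lceil n/r\rceil}.$$

The proof is in Supplementary Material A.

**Remark 1 (Comparison with factor models).** The theory of generalized latent factor models with free embeddings concerns matrices in which both dimensions are large (Chen et al., 2019; Wang, 2022; Huang and Gu, 2026). In linear factor models, it is known that covariates can permit consistent estimation when one dimension is bounded (Fan et al., 2016). Tang et al. (2026) bound the error of the whole logit matrix. For fixed $n$ and a Sobolev kernel, their root mean squared error is $p^{-\beta/(2\beta+d)}$ up to logarithms, and mismatch enters linearly. We isolate the row embeddings, for which the answer is very different.

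**Remark 2 (Connection to semiparametric theory).** With $\delta=0$, model (1) is conditionally parametric in the sense of Severini and Wong (1992), whose theory covers smooth nuisance functions. For rough nuisance functions, the familiar boundary for parametric rates is $\beta=d/4$. It appears for doubly robust functionals (Robins et al., 2009) and for variance estimation (Wang et al., 2008; Cai et al., 2009). Here $d/4$ marks only the end of classical efficiency, and the parametric rate survives down to $d/(2m)$.

## 3 Estimation Method

### 3.1 Projected Scores

Let $\Pi_k$ be the orthogonal projection onto $\mathcal P_k(U)$ in $L^2(P_{\theta,v})$. Set
$$R_k=(y_i-\Pi_ky_i)_{i>r},\qquad \Omega_k(\theta,v)=E_{\theta,v}R_kR_k^\top,\qquad g_k(y;\theta,v)=R_k\otimes\bar v .$$
Thus $g_k$ is the score for $\theta$ minus its projection onto $\mathcal P_k(U)$. The *information of order $k$* is
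$$I_k=I_k(\theta,V)=\frac1p\sum_{j=1}^p\Omega_k(\theta,v_j)\otimes\bar v_j\bar v_j^\top .$$
Clearly $I_1\succeq I_2\succeq\cdots$, and for $V\in\mathcal V$ the matrix $I_k$ is invertible exactly when $k<m(U)$. Expanding the exponential in (2) gives
$$E_{\theta,v}\,g_k(y;\theta,w)=\frac{E_{\theta,w}[g_k(y;\theta,w)e^{(v-w)^\top S}]}{E_{\theta,w}e^{(v-w)^\top S}}=O(\|v-w\|^{k+1}). \tag{3}$$

### 3.2 Debiasing with Semantic Neighbors

Plugging a regression estimate of $v_j$ into (3) is suboptimal, because its noise contributes to the bias. We instead use several independent, noisy predictions from very close neighbors. We combine them multilinearly, so that their noise has no effect on the mean. Two devices are needed.

The *blossom* of a polynomial $H$ on $\mathbb R^r$ of degree at most $M$ is
$$\mathcal BH(x_1,\dots,x_M)=\sum_{l=0}^M\frac{1}{l!\binom Ml}\sum_{A\subset\{1,\dots,M\},\,|A|=l}\nabla^lH(x_0)[x_s-x_0:s\in A]. \tag{4}$$
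It is the unique symmetric function that is affine in each argument and equals $H$ on the diagonal. In particular, it does not depend on the center $x_0$.

A *spanner* of a set of columns is obtained as follows. Map each $e_j$ to its vector of monomials of degree less than $\beta$, and choose among these vectors a basis of their span with maximal volume. By Cramer's rule, each column $j$ of the set has weights $w_{jj'}\in[-1,1]$ on the chosen columns such that
$$\sum_{j'}w_{jj'}Q(e_{j'})=Q(e_j)\qquad\text{whenever }\deg Q<\beta .$$
A spanner has bounded size. For $\beta\le1$ it is a single column.

Let $y_j$ be the $j$th column and $z_j$ its first $r$ entries, so that $Ez_j=\mu_j:=\sigma(v_j)$.

> **Algorithm 1: Neighbor-debiased projected score.**
>
> **Input:** the data, the design, an order $k$, an integer $T$, and a compact set $\mathcal T$ of $k$-admissible parameters. Put $c_0=\min(\beta,1)/(10d)$ and $M=\max(k,\lceil1/c_0\rceil)$.
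>
> 1. *Pilots.* Cut $[0,1]^d$ into cubes of side $1/\lceil p^{1/(2d)}\rceil$. In each cube, set aside $\lceil p^{1/4}\rceil$ columns and average them. Discard cubes with fewer columns. For each remaining $j$, let $\tilde\pi_j$ be the average from its cube, clipped to a compact box in $(0,1)^n$ containing all probability vectors that the model allows. Let $\tilde\mu_j$ be its first $r$ entries.
> 2. *Blocks.* Cut $[0,1]^d$ into cubes of side $1/\lfloor(p/T^2)^{1/d}\rfloor$. In each cube, group the remaining columns into blocks of size $\lceil T^{3/2}\rceil$ and discard leftovers. From each block remove $MT$ spanners, one after another. The columns still left form the target set $J$.
> 3. *Predictions.* For $j\in J$, each spanner from its block gives a prediction $\sum_{j'}w_{jj'}z_{j'}$. Average these in $M$ disjoint batches of size $T$, obtaining $\hat\mu_j^{(1)},\dots,\hat\mu_j^{(M)}$.
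> 4. *Scores.* Let $H_{j,\theta}$ be the Taylor polynomial of degree $M$ at $\tilde\mu_j$ of $\mu\mapsto g_k(y_j;\theta,\operatorname{logit}\mu)$. Put
> $$\psi_j(\theta)=\mathcal BH_{j,\theta}(\hat\mu_j^{(1)},\dots,\hat\mu_j^{(M)}),\qquad \Psi=|J|^{-1}\sum_{j\in J}\psi_j .$$
> 5. *Solution.* Obtain $\tilde\theta$ by regressing the last $n-r$ entries of $\operatorname{logit}\tilde\pi_j$ on $(1,\operatorname{logit}\tilde\mu_j)$ over $J$. Starting there, perform $\lceil\log_2p\rceil$ updates $\theta\leftarrow\theta-\nabla\Psi(\tilde\theta)^{-1}\Psi(\theta)$.
>
> **Output:** the last iterate $\hat\theta$. If a step is undefined, or an iterate leaves a fixed compact $k$-admissible neighborhood of $\mathcal T$, return a fixed element of $\mathcal T$.

The algorithm does not use $\delta$, and it involves no nonconvex search.

**Remark 3 (Comparison with higher-order orthogonality).** The function $g_k$ is the projected score of Waterman and Lindsay (1996). Bonhomme et al. (2024) use such projections to obtain the higher-order orthogonality of Mackey et al. (2018). Plug-in guarantees of order $k$ ask for a nuisance error of $o(p^{-1/(2k+2)})$, which here means $\beta>d/(2k)$. Algorithm 1 needs only $\beta>d/(2k+2)$, and Theorem 2 shows that it gives the optimal variance. We know of no earlier result identifying the higher projected informations as exact minimax bounds over smoothness classes.

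The other ingredients also have precedents: Taylor debiasing with independent copies (Nemirovski, 2000), separate undersmoothed nuisance estimates (Newey and Robins, 2018), blossoms (Ramshaw, 1989), and spanners (Awerbuch and Kleinberg, 2008).

## 4 Theoretical Results

The upper bounds below are proved in Supplementary Material B, and the lower bounds in Supplementary Material C.

### 4.1 Statistical Error

**Theorem 1.** *Assume (C1) $\mathcal T$ is a closed ball of generic parameters with positive radius. Let $m=m_{n,r}$, and run Algorithm 1 with $k=m-1$ and a sufficiently large constant $T$. Then for all large $p$, every design and every $\delta\in[0,1]$,*
$$\sup_{\mathcal T\times\mathcal V}E\|\hat\theta-\theta\|^2\le C\left(p^{-1}+\Delta^{2m}\right).$$

*Assume in addition (C2) there is a mapping $\varphi_0$ with $\|\varphi_0\|_{C^\beta}<B$ whose values $v_j^0=\varphi_0(e_j)$ satisfy $\liminf_p\lambda_{\min}(p^{-1}\sum_j\bar v_j^0\bar v_j^{0\top})>B^{-1}$; and (C3) $\|e_j-e_{j'}\|\ge c_1p^{-1/d}$ for all $j\ne j'$ and a constant $c_1>0$. Then for all large $p$,*
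$$\inf_{\check\theta}\sup_{\mathcal T\times\mathcal V}E\|\check\theta-\theta\|^2\ge c\left(p^{-1}+\Delta^{2m}\right),$$
*where the infimum is over all estimators.*

Some knowledge is thus indispensable: if $\delta$ stays bounded away from zero, a fixed generic cohort cannot be embedded consistently. But very little is enough. Once $\Delta\lesssim p^{-1/(2m)}$, the rate is the same as if $V$ were known.

For $\delta=0$, the parametric rate is attainable exactly when $m_{n,r}\ge d/(2\beta)$. In rank one this gives the following table.

| Cohort size $n$ | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|
| Confounding order $m_{n,1}$ | 3 | 5 | 11 | 25 | 55 | 117 |
| Largest $d/\beta$ allowing the rate $p^{-1/2}$ | 6 | 10 | 22 | 50 | 110 | 234 |

For fixed $r$ and large $d/\beta$, Proposition 1(c) puts the critical cohort size at $r\log_2(d/\beta)+O(1)$.

The upper bound extends to cohorts that are neither generic nor of fixed size.

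**Corollary 1.1.** *Fix $k\ge1$ and let $n\ge k+r$ be arbitrary. Suppose all $|a_i|$ and $\|u_i\|$ are at most $B$. Suppose also that every $r\times r$ minor of the first $k+r-1$ rows of $U$ has absolute value at least $B^{-1}$. Then there are estimators such that, for all large $p$, every design and every $V\in\mathcal V$,*
$$\max_{i\le n}E\|(\hat a_i,\hat u_i)-(a_i,u_i)\|^2\le C\left(p^{-1}+\Delta^{2k+2}\right),$$
*with $C$ independent of $n$.*

With $r=8$, $d=128$, $\beta=1$ and $\delta=0$, any 71 patients in general position give the parametric rate.

### 4.2 The Staircase of Efficiency Bounds

Fix $\theta_0$ and $V_0=(v_j^0)$ as in (C2). Let $\mathcal N(\varepsilon)$ consist of all $(\theta,V)$ with $V\in\mathcal V$, $\|\theta-\theta_0\|\le\varepsilon$ and $\max_j\|v_j-v_j^0\|\le\varepsilon$. For a vector $\lambda$, the local minimax risk is
$$\mathcal R_p(\lambda,\varepsilon)=\inf_{\check\theta}\sup_{\mathcal N(\varepsilon)}p\,E\{\lambda^\top(\check\theta-\theta)\}^2 .$$

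**Theorem 2.** *Suppose $\Delta=p^{-\gamma+o(1)}$ for some $\gamma>0$.*

*(a) Let $k\ge1$ satisfy $\gamma>1/(2k+2)$, and let $\mathcal T$ be a compact set of $k$-admissible parameters. Run Algorithm 1 with $T=\lceil\log p\rceil$. Then, uniformly over designs and over $\mathcal T\times\mathcal V$,*
$$\sqrt p\,I_k^{1/2}(\hat\theta-\theta)\rightsquigarrow N(0,I),\qquad \nabla\Psi(\hat\theta)+I_k\overset{P}{\to}0 .$$

*For the remaining parts, assume (C2) and (C4) for every $\iota>0$, all but $o(p)$ of the $e_j$ are at distance at least $p^{-1/d-\iota}$ from all the others.*

*(b) Suppose $k=1$ and $\gamma>1/4$, or $k\ge2$ and $1/(2k+2)<\gamma<1/(2k)$. If $\theta_0$ is $k$-admissible, then for every $\lambda$,*
$$\lim_{\varepsilon\downarrow0}\ \limsup_{p\to\infty}\ \left|\mathcal R_p(\lambda,\varepsilon)-\lambda^\top I_k(\theta_0,V_0)^{-1}\lambda\right|=0,$$
*and the estimator in (a) attains this value.*

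*(c) If $\gamma<1/(2m(U_0))$, there is a $\lambda$ such that $\mathcal R_p(\lambda,\varepsilon)\to\infty$ for every $\varepsilon>0$.*

Part (a) gives Wald confidence regions for the patient embeddings, and part (b) shows that their variance is optimal.

Condition (C4) follows from (C3). It also holds for almost every design drawn independently from a bounded density. Indeed, the expected number of exceptions is $O(p^{1-\iota d})$, so Markov's inequality and Borel–Cantelli apply along $p=2^t$. All risks are conditional on the design.

The next result, proved in Supplementary Material D, shows that the steps are real and that they are low in large cohorts.

**Proposition 2 (Height of the steps).**

*(a) Let $r=1$. For almost every $(\theta,v)$, we have $\Omega_k(\theta,v)\ne\Omega_{k-1}(\theta,v)$ for all $2\le k\le2^n-1$.*

*(b) Suppose all $|a_i|$, $\|u_i\|$ and $\|v_j\|$ are at most $B$, and $U^\top U\succeq(n/B)I$. Then $I_k\succeq(1-C/n)I_1$, where $C$ depends only on $k$, $r$ and $B$.*

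**Remark 4 (Two patients).** Let $n=2$, $r=1$ and $U=(1,u)^\top$ with $u\notin\{0,\pm1\}$. Write $\pi_i=P(y_i=1)$ and $w_i=\pi_i(1-\pi_i)$. Direct calculation gives
$$\frac1{\Omega_1}=\frac1{w_2}+\frac{u^2}{w_1},\qquad \frac1{\Omega_2}=\frac1{\Omega_1}+\frac{\{1-2\pi_1-u(1-2\pi_2)\}^2}{4w_1w_2},\qquad \Omega_3=0 .$$
Take $\delta=0$ and a separated design. The optimal variance comes from $\Omega_1$ when $\beta>d/4$, and from $\Omega_2$ when $d/6<\beta<d/4$. When $\beta<d/6$, the optimal rate is $p^{-3\beta/d}$.

## 5 Discussion

For the patient embeddings, semantic knowledge does not have to deliver accurate column embeddings. It only has to localize them. Variation across patients then removes the effect of the remaining error, up to an order that is exponential in the cohort size.

The results have limits. The lower bounds and exact constants are for fixed $n$, and the mismatch is bounded columnwise rather than on average. The constants in the upper bounds can be very large when $k$ or $d$ is large, so the numerical examples describe rates and not performance at a given $p$.

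We have not determined the variance at the breakpoints $\gamma=1/(2k)$, the exact value of $m_{n,r}$ for $r\ge2$, or the exact rate below the threshold for designs with many close pairs. We have also kept the intercepts bounded. If they tend to $-\infty$, patterns with many ones become rare, and we expect the effective order to fall with the sparsity.

## Supplementary Material

### A Proof of Proposition 1

**Part (a).** Let $Q$ have exact degree $l$, where $1\le l\le k$. We choose distinct rows $i_1,\dots,i_l$ with $\nabla^lQ[u_{i_1},\dots,u_{i_l}]\ne0$.

Suppose $t<l$ rows have been chosen and the partially contracted tensor is nonzero. The vectors whose further contraction gives zero form a proper subspace of $\mathbb R^r$. By hypothesis, at least $k>t$ rows lie outside that subspace, so an unused one is available.

The resulting nonzero number is the coefficient of $y_{i_1}\cdots y_{i_l}$ in the multilinear expansion of $Q(U^\top y)$. Hence the monomials in $S$ of degree at most $k$ are linearly independent. So $\dim\mathcal P_k$ is maximal and therefore locally constant. Moreover, $Q(S)$ can be affine in $y$ only if $\deg Q\le1$. Thus $m(U)>k$.

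**Part (b).** Replace $y$ by $x=2y-1\in\{\pm1\}^n$, which leaves the spaces $\mathcal P_k$ unchanged. In any relation $Q(U^\top x)=b^\top x$, we may replace $Q$ by its odd part. So in every rank, a finite $m(U)$ is odd and at least 3.

Call $u\in\mathbb R^n$ *separating* if the $2^n$ numbers $u^\top x$ are distinct. For such $u$, let $\mathcal E_u$ be the space of polynomials $Q$ of degree less than $2^n$ for which $Q(u^\top x)$ is a linear form in $x$. By uniqueness of interpolation, $\mathcal E_u$ has dimension $n$ and its members are odd.

Its nonzero members therefore have exactly $n$ distinct odd degrees. The smallest is 1 and the next is $m(u)$. Hence
$$m(u)\le2^n-2n+3, \tag{5}$$
with equality exactly when the set of degrees is
$$E_n=\{1\}\cup\{2^n-2n+3,\ 2^n-2n+5,\ \dots,\ 2^n-1\}.$$

We show by induction that some separating $u$ gives equality. For $n=2$ this follows from $m\ge3$. Let $n\ge3$ and $N=2^{n-1}$, and let $w\in\mathbb R^{n-1}$ give equality. The vector $u=(1,\varepsilon w)$ is separating for small $\varepsilon>0$.

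Suppose (5) is strict along a sequence $\varepsilon\to0$. Then $\mathcal E_u$ contains a polynomial $Q_\varepsilon$ with degree at most $2N-2n+1$, no linear term, and unit coefficient norm. Pass to a subsequence along which $Q_\varepsilon\to Q\ne0$.

Divide $Q_\varepsilon(1+\varepsilon t)$ by the fixed polynomial $\prod_{x'}(t-w^\top x')$, which has degree $N$. The remainder belongs to $\mathbb R+\mathcal E_w$. Its coefficients are
$$q_l=\varepsilon^lQ_\varepsilon^{(l)}(1)/l!+O(\varepsilon^N),\qquad 0\le l<N .$$
Let $Z=\{2,\dots,N-1\}\setminus E_{n-1}$. For $l\in Z$, no member of $\mathbb R+\mathcal E_w$ has degree $l$. On that space, the $l$th coefficient is therefore a fixed linear combination of the higher ones. Thus $q_l=O(\varepsilon^{l+1})$. Taking the limit and using oddness gives
$$Q^{(l)}(1)=Q^{(l)}(-1)=0\qquad(l\in Z).$$
The set $Z$ has $N-n$ elements, lies in $[2,N-2]$, and contains every even number in that range.

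We now count zeros, as in Pólya's (1931) treatment of two-point interpolation. Let $n_l$ be the number of distinct zeros of $Q^{(l)}$ in $[-1,1]$. Then $n_2\ge2$, and Rolle's theorem gives $n_l\ge n_{l-1}-1+2\cdot\mathbf 1\{l\in Z\}$. Therefore
$$n_{N-2}\ge2(N-n)-(N-4)=N-2n+4 .$$
Since $Q^{(N-2)}$ has degree at most $N-2n+3$, it vanishes identically.

If $l\ge2$ is even and $Q^{(l+2)}=0$, with $l\le N-4$, then $Q^{(l)}$ is affine and vanishes at $\pm1$, so it is zero. Descending, we reach $Q''=0$. But $Q$ is nonzero, odd, and has no linear term. This contradiction completes the induction.

At a vector giving equality, take $k=2^n-2n+2$. Then $\dim(\mathcal P_k+\mathcal L)=k+n$, the largest possible value. The same holds for every generic $u$, which forces $m(u)>k$. Generic vectors are separating because $\dim\mathcal P_{2^n-1}=2^n$, so (5) gives the reverse inequality.

**Part (c).** Split the rows into $r$ groups with sizes $n_l\in\{\lfloor n/r\rfloor,\lceil n/r\rceil\}$. Let $U$ be block diagonal with generic rank-one blocks. Then $y\mapsto S$ is a bijection onto a product grid with $2^{n_l}$ points on axis $l$.

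For $k=\sum_l(2^{n_l}-1)$, the space $\mathcal P_k(U)$ contains every function of $y$. The same is then true for generic matrices, which proves the upper bound.

For the lower bound, put $q=\lfloor n/r\rfloor$. The case $q=1$ is $m\ge3$. For $q\ge2$, take $k=2^q-2q+2<2^q$. Monomials of degree at most $k$ are independent on the grid. If $b^\top y\in\mathcal P_k(U)$, freeze all groups but one and apply part (b). Doing so for each group shows that $b\in\operatorname{col}(U)$. Hence $\dim(\mathcal P_k+\mathcal L)=\binom{k+r}r+n-r$. This is the largest possible value, so it holds generically, and $m_{n,r}>k$. ∎

### B Proofs of the Upper Bounds

Let $\theta$ be the true parameter. Put $g_j=g_k(y_j;\theta,v_j)$, $\bar g=p^{-1}\sum_jg_j$, and
$$\eta=(T^2/p)^{\beta/d}+\delta,\qquad \omega=p^{-c_0}+\delta,\qquad \zeta=T^{-1/4}+p^{-c_0}+\eta .$$

**Lemma B.1.** *Let $\mathcal T$ be a compact set of $k$-admissible parameters. There are constants $T_0$ and $C$ such that, for all large $p$ and $T_0\le T\le\lceil\log p\rceil$,*
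$$\|\hat\theta-\theta-I_k^{-1}\bar g\|_{L^2}\le C\left(\zeta p^{-1/2}+\eta^{k+1}\right),$$
*uniformly over designs, $\delta\in[0,1]$ and $\mathcal T\times\mathcal V$.*

**Proof.** Near an admissible $U$, a fixed set of monomials is a basis of $\mathcal P_k$. Hence $g_k$ is smooth in $(\theta,v)$. By compactness, the finitely many derivatives used below are bounded, $\Omega_k\succeq cI$, and $I_k\succeq cI$.

We may assume that $\zeta$ is below a small constant. Otherwise, for large $T_0$ and $p$, the mismatch $\delta$ is bounded below, and the claim holds because its left side is bounded.

*Step 1: pilots and predictions.* The first step of the algorithm removes $O(p^{3/4})$ columns and the second removes $O(pT^{-1/2})$. Hence
$$1-|J|/p\le C\zeta^2 . \tag{6}$$
In particular, the average of $\bar v_j\bar v_j^\top$ over $J$ remains bounded below.

By Hölder continuity and Hoeffding's inequality, with probability $1-O(p^{-2})$ we have $\max_j\|\tilde\pi_j-Ey_j\|\le C\omega$. Condition on pilot columns for which this holds. The true logits satisfy the initial regression exactly, so $\|\tilde\theta-\theta\|\le C\omega$.

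For each $j\in J$, the variables $y_j,\hat\mu_j^{(1)},\dots,\hat\mu_j^{(M)}$ are independent and bounded. The function $\sigma\circ\varphi$ has bounded $C^\beta$ norm, and spanners reproduce its Taylor polynomial. Therefore
$$\|E\hat\mu_j^{(s)}-\mu_j\|\le C\eta . \tag{7}$$
Each $\hat\mu_j^{(s)}$ averages $T$ independent bounded terms. So $X_j=\max_s\|\hat\mu_j^{(s)}-\mu_j\|$ satisfies
$$(EX_j^{2k+2})^{1/(2k+2)}\le C(\eta+T^{-1/2}). \tag{8}$$

*Step 2: a deterministic bound.* Let $F_j(\mu)=E\,g_k(y_j;\theta,\operatorname{logit}\mu)$, and let $\bar H_j$ be its Taylor polynomial of degree $M$ at $\tilde\mu_j$. By (3), $\nabla^lF_j(\mu_j)=0$ for $l\le k$. Taylor's theorem then gives
$$\|\nabla^l\bar H_j(\mu_j)\|\le C\omega^{M+1-l}\qquad(l\le k),$$
and the higher derivatives are bounded.

Apply (4) with center $x_0=\mu_j$, and use $\omega^{M+1-l}X^l\le\omega^{M+1}+X^{M+1}$ for $X\ge0$. The choice of $M$ gives $\omega^{M+1}\le C(p^{-1}+\eta^{k+1})$. For bounded arguments we obtain
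$$\|\mathcal B\bar H_j(x_1,\dots,x_M)\|\le C\Big(p^{-1}+\eta^{k+1}+\max_s\|x_s-\mu_j\|^{k+1}\Big). \tag{9}$$

*Step 3: the score at the truth.* The conditional mean of $\psi_j(\theta)$ given the spanner columns is
$$\bar\psi_j=\mathcal B\bar H_j(\hat\mu_j^{(1)},\dots,\hat\mu_j^{(M)}).$$
The blossom is affine in each of its independent arguments, so $E\bar\psi_j$ is its value at their means. By (7) and (9),
$$\|E\bar\psi_j\|\le C(p^{-1}+\eta^{k+1}).$$
By (8), (9) and $k\ge1$, we also have $\|\bar\psi_j\|_{L^2}\le C(p^{-1}+\eta^{k+1}+T^{-1})$. Different blocks are independent and have size $O(T^{3/2})$. Averaging over $J$ thus reduces the fluctuation by a factor $C(T^{3/2}/p)^{1/2}$, and
$$\Big\||J|^{-1}\sum_{j\in J}\bar\psi_j\Big\|_{L^2}\le C\left(p^{-1}+\eta^{k+1}+T^{-1/4}p^{-1/2}\right).$$

Given the spanner columns, the variables $\psi_j(\theta)-g_j-\bar\psi_j$ are independent and centered. Since $H_{j,\theta}(\mu_j)=g_j+O(\omega)$ and the blossom is Lipschitz, $\|\psi_j(\theta)-g_j\|\le C(\omega+X_j)$. The average of these centered variables therefore has $L^2$ norm at most $C\zeta p^{-1/2}$.

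By (6), replacing the average of $g_j$ over $J$ by $\bar g$ costs another $C\zeta p^{-1/2}$. Altogether,
$$\|\Psi(\theta)-\bar g\|_{L^2}\le C(\zeta p^{-1/2}+\eta^{k+1}). \tag{10}$$

*Step 4: the Jacobian.* Differentiate the identity $E_{\theta,v}\,g_k(y;\theta,v)=0$ in $\theta$. Since $g_k$ is a projection residual of the score, this gives $E\nabla_\theta g_k=-Eg_kg_k^\top$.

Differentiation in $\theta$ commutes with the Taylor expansion and the blossom. Multilinearity and (7) therefore give
$$E\nabla\psi_j(\theta)=-\Omega_k(\theta,v_j)\otimes\bar v_j\bar v_j^\top+O(\omega+\eta).$$
Now use (6) and Hoeffding's inequality across blocks. With probability $1-O(p^{-2})$,
$$\|\nabla\Psi(\theta)+I_k\|+\|\Psi(\theta)\|\le C\zeta . \tag{11}$$

*Step 5: the iteration.* The second derivatives of $\Psi$ are bounded. Consider the ball of radius $C_1\zeta$ about $\theta$, with $C_1$ large enough that it contains $\tilde\theta$. On the event (11), $\nabla\Psi=-I_k+O(\zeta)$ throughout this ball.

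For small $\zeta$, the update map is then a $1/2$-contraction. It moves the center by at most $C\zeta\le C_1\zeta/2$, so it preserves the ball. Its fixed point $\theta^\dagger$ is a root of $\Psi$, and hence
$$\theta^\dagger-\theta=(I_k^{-1}+O(\zeta))\Psi(\theta).$$
The output is within $O(p^{-1})$ of $\theta^\dagger$. Combine this with (10) and $\|\bar g\|_{L^2}\le Cp^{-1/2}$. The exceptional events contribute $O(p^{-1})$ to the $L^2$ norm. ∎

**Upper bound in Theorem 1.** Take $k=m-1$ and a constant $T\ge T_0$, so that $\eta\le C\Delta$.

**Corollary 1.1.** For each $i\ge k+r$, run Algorithm 1 on row $i$ together with the first $k+r-1$ rows. Among the latter, at most $r-1$ embeddings lie in any hyperplane through the origin. By Proposition 1(a), the parameters of these submatrices lie in one compact $k$-admissible set, which depends on neither $i$ nor $n$. Apply Lemma B.1.

**Theorem 2(a) and the upper bound in (b).** Here $\zeta\to0$ and $\eta^{k+1}=o(p^{-1/2})$. Thus $\sqrt p(\hat\theta-\theta-I_k^{-1}\bar g)\to0$ uniformly in $L^2$. The $g_j$ are independent, centered and bounded, and $\operatorname{Cov}(\sqrt p\,\bar g)=I_k$. Lyapunov's theorem gives normality, and (11) gives consistency of the Jacobian. The scaled risk is $\lambda^\top I_k(\theta,V)^{-1}\lambda+o(1)$. On $\mathcal N(\varepsilon)$, its leading term is within $O(\varepsilon)$ of its value at $(\theta_0,V_0)$. ∎

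### C Proofs of the Lower Bounds

We place independent random perturbations on the column embeddings, as Wang et al. (2008) do for a regression function. The link between logistic mixtures and moment problems goes back to Cressie and Holland (1983). Lemma C.2 provides the exact representation that we need.

**Lemma C.1.** *Assume (C2). Suppose each column in a set $J_0$ is at distance at least $h\le1$ from all other columns. For a small constant $c$ and large $p$, the class $\mathcal V$ contains every $(v_j^0+t_j)$ with $\|t_j\|_\infty\le c(h^\beta+\delta)$ on $J_0$ and $t_j=0$ elsewhere.*

**Proof.** Split $t_j=t_j'+\epsilon_j$, with $\|t_j'\|_\infty\le ch^\beta$ and $\|\epsilon_j\|_\infty\le c\delta$. Let $\chi$ be smooth, supported in the ball of radius $1/3$, with $\chi(0)=1$. The bumps in $\sum_jt_j'\chi((e-e_j)/h)$ have separated supports, so this function has $C^\beta$ norm $O(c)$. For small $c$, adding it to $\varphi_0$ preserves both strict inequalities in (C2). ∎

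Let $N=2^n$. Fix a product grid $\Gamma\subset[-1,1]^r$ with $N$ points per axis, and put $F(x)=\sum_{\tau\in\Gamma}e^{\tau^\top x}$.

**Lemma C.2.** *There is $c>0$, depending only on $n$, $r$ and a bound for $\|U\|$, with the following property. Let $0<\kappa\le c$, and let $Q(s)=\sum_\nu q_\nu s^\nu$ be a real polynomial with $\sum_\nu|q_\nu|\kappa^{-|\nu|}\le c$. Then the probability law proportional to*
$$P_{\theta,v}(y)\,F(\kappa S)\,e^{Q(S)}$$
*is a mixture of the laws $P_{\theta,v+\kappa\tau}$, $\tau\in\Gamma$.*

**Proof.** Put $x(y)=\kappa U^\top y$ and $W_l(z)=\prod_y(z-x_l(y))$ for $l\le r$. For an entire function $f$ on $\mathbb C^r$, define
$$(\mathcal If)(x)=\frac1{(2\pi i)^r}\oint_{|z_1|=\dots=|z_r|=1}f(z)\prod_{l=1}^r\frac{W_l(z_l)-W_l(x_l)}{W_l(z_l)(z_l-x_l)}\,dz .$$
This is a polynomial of degree less than $N$ in each variable. It is real if $f$ is real on $\mathbb R^r$. By Cauchy's formula, it agrees with $f$ at every $x(y)$.

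Measure $f$ by its supremum on the unit torus. Then $\mathcal I$ is within $O(\kappa)$ of the operator obtained from $W_l(z)=z^N$, which truncates the Taylor series. By the Vandermonde determinant, the truncations of the functions $e^{\tau^\top x}$, $\tau\in\Gamma$, form a basis of the target space. For small $\kappa$, the polynomials $\mathcal Ie^{\tau^\top x}$ therefore form a basis with uniformly bounded coordinate maps.

In this basis, all coordinates of $\mathcal IF$ equal 1. The function $f(x)=F(x)e^{Q(x/\kappa)}$ is within $O(c)$ of $F$ on the torus. So $\mathcal If$ has real coordinates $w_\tau=1+O(c)$, which are positive for small $c$. Evaluating at $x(y)$ gives
$$F(\kappa S)e^{Q(S)}=\sum_{\tau\in\Gamma}w_\tau e^{\kappa\tau^\top S}\qquad\text{for every }y .$$
Multiply by $P_{\theta,v}(y)$ and use (2). ∎

**Lower bounds in Theorem 2.** We use the van Trees inequality (Gill and Levit, 1995) in the following form. If a smooth positive family on a finite sample space has Fisher information at most $\mathcal J$ for $|t|\le t_0$, then every estimator satisfies
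$$\sup_{|t|\le t_0}E_t(\hat t-t)^2\ge(\mathcal J+\pi^2/t_0^2)^{-1}.$$

Let $\xi$ be a bounded direction, possibly depending on $p$. Put $\theta_t=\theta_0+t\xi$ for $|t|\le A/\sqrt p$, and let $U_t$ be its embedding matrix. Let $\ell_j$ be the score of $P_{\theta_t,v_j^0}$ at $t=0$.

Choose a polynomial $Q_j$ of degree at most $k$ with $Q_j(U_0^\top y)=\Pi_k\ell_j$. Using a fixed monomial basis of $\mathcal P_k(U_0)$, we can take its coefficients to be smooth functions of $v_j^0$, and hence bounded. By construction,
$$\ell_j-Q_j(U_0^\top y)=\xi^\top g_k(y;\theta_0,v_j^0).$$

*Case $k=1$.* Use the column laws proportional to $P_{\theta_t,v_j^0}(y)e^{-tQ_j(U_t^\top y)}$. By (2), they equal $P_{\theta_t,v_j^0-t\nabla Q_j}$. Since $\nabla Q_j$ is a smooth function of $\varphi_0(e_j)$, this changes $\varphi_0$ by $O(|t|)$ in $C^\beta$. For large $p$, these parameters lie in $\mathcal N(\varepsilon)$. This case uses no condition on $\Delta$ or on the spacing of the design.

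*Case $k\ge2$ and $\gamma<1/(2k)$.* Take $h=p^{-1/d-\iota}$ and $\kappa=c(h^\beta+\delta)$. Choose $\iota$ so small that $\sqrt p\,\kappa^k\to\infty$. By (C4), the set $J_0$ of Lemma C.1 can be taken to omit only $o(p)$ columns. Give the omitted columns the laws $P_{\theta_t,v_j^0}$. For $j\in J_0$, use
$$P_{j,t}(y)\propto P_{\theta_t,v_j^0}(y)\,F(\kappa U_t^\top y)\,e^{-tQ_j(U_t^\top y)} .$$
Since $|t|\kappa^{-k}\to0$, Lemma C.2 applies. By Lemma C.1 and $\kappa\to0$, the joint law is a mixture of model distributions in $\mathcal N(\varepsilon)$, all with row parameter $\theta_t$.

In both cases, each column law tends uniformly to $P_{\theta_0,v_j^0}$. For all but $o(p)$ columns, its score is $\xi^\top g_k(y;\theta_0,v_j^0)+o(1)$, uniformly in $j$ and $t$. The other columns have bounded scores. The total information is thus $p\{\xi^\top I_k\xi+o(1)\}$, with $I_k$ evaluated at $(\theta_0,V_0)$. A risk averaged over a mixture is at most the maximal risk, so
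$$\mathcal R_p(\lambda,\varepsilon)\ge\frac{(\lambda^\top\xi)^2}{\xi^\top I_k\xi+\pi^2/A^2+o(1)} . \tag{12}$$

For part (b), take $\xi=I_k^{-1}\lambda$, let $p\to\infty$, and then let $A\to\infty$.

For part (c), take $k=m(U_0)$ and $b\notin\operatorname{col}(U_0)$ with $b^\top y\in\mathcal P_k(U_0)$. After subtracting an element of $\operatorname{col}(U_0)$, we may assume that $b$ vanishes on the anchors. Let $\lambda=\xi$ be the direction that shifts the intercepts by $b$. Then $\xi^\top I_k\xi=0$, and $A$ in (12) is arbitrary. ∎

**Lower bound in Theorem 1.** Let $\theta_0$ be the center of $\mathcal T$. Inequality (12) with $k=1$ gives the term $p^{-1}$.

For the other term, take $b$ as above and write $b^\top y=Q(U_0^\top y)$ with $\deg Q=m$. Under (C3), Lemma C.1 applies to all columns, with amplitude $\kappa=c\Delta$ for a small $c$.

Let $\theta_1$ be $\theta_0$ with its intercepts shifted by $tb$, where $t=c'\kappa^m$. For small $c'$, we have $\theta_1\in\mathcal T$, and Lemma C.2 applies to $-tQ$. As functions of $y$,
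$$P_{\theta_1,v_j^0}(y)\,F(\kappa S)\,e^{-tQ(S)}\ \propto\ P_{\theta_0,v_j^0}(y)\,F(\kappa S).$$
After normalization the two sides are the same law. By Lemma C.2, the left side is a mixture with row parameter $\theta_1$, and the right side is a mixture with row parameter $\theta_0$.

Taking products over $j$ gives two priors on $\mathcal V$ under which the data have exactly the same distribution. Every estimator therefore has maximal risk at least $\|\theta_1-\theta_0\|^2/4\ge c\Delta^{2m}$. ∎

### D Proof of Proposition 2

**Part (a).** For separating $u$, consider the coefficient of $S^k$ in $\Pi_ky_1$. By Cramer's rule, it is a ratio of entire functions of $(\theta,v)$. We show that it is not identically zero.

Take $a=0$ and $u_i=2^{i-1}$. Then $S$ takes the values $s=0,\dots,2^n-1$ with masses proportional to $e^{vs}$, and $y_1$ is the parity of $S$. By the Cauchy–Binet formula, the least squares polynomial is a weighted average of the interpolants on sets of $k+1$ points. Each set is weighted by the product of its masses times its squared Vandermonde determinant.

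As $v\to-\infty$, the set $\{0,\dots,k\}$ dominates. The leading coefficient then tends to $\pm2^{k-1}/k!\ne0$. Hence $\Pi_ky_1\ne\Pi_{k-1}y_1$ almost everywhere. Both projections fix $S=y_1+\sum_{i>1}u_iy_i$, so they also differ on some $y_i$ with $i>1$. The corresponding diagonal entry of $\Omega_k$ is strictly smaller than that of $\Omega_{k-1}$.

**Part (b).** Fix $v$ and $b\ne0$, and scale $b$ so that $X=b^\top R_1$ has variance 1. Then $X=\sum_ic_i(y_i-Ey_i)$ with $\sum_i|c_i|\le C\sqrt n$. It is uncorrelated with $\tilde S=n^{-1/2}(S-ES)$.

By independence of the $y_i$, the joint cumulant of $X$ with $l\ge2$ coordinates of $\tilde S$ is $O(n^{(1-l)/2})$. The moment–cumulant formula gives $E[X\tilde S^\nu]=O(n^{-1/2})$ for $|\nu|\le k$.

The same formula shows that the moments of $\tilde S$ up to order $2k$ are within $O(n^{-1/2})$ of those of a Gaussian vector with covariance bounded above and below. So for large $n$, the Gram matrix of the monomials $\tilde S^\nu$ is bounded below, and $E(\Pi_kX)^2\le C/n$. Enlarging $C$ covers small $n$. Since $b^\top R_k=X-\Pi_kX$, we obtain $\Omega_k\succeq(1-C/n)\Omega_1$. Tensor with $\bar v_j\bar v_j^\top$ and average over $j$. ∎
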